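\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EML}{E_{\rm ML}}
\newcommand{\ETL}{E_{\rm TL}}
\numberwithin{equation}{section}

\begin{document}

\title[Multilevel convergence identity]{A level-by-level characterization of the convergence factor of two-level and V-cycle methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a symmetric two-level method with an exact Galerkin coarse solve, an identity of X.~Xu expresses the convergence factor through one eigenvalue of a matrix acting on the smoothing space. We extend this identity to V-cycles with any number of levels. The system matrix and its Petrov--Galerkin coarse matrices need only be nonsingular, the smoothers and the coarsest solver are arbitrary linear iterations, and the norm is any inner-product norm. The extension determines the convergence factor implicitly, by counting singular values level by level. Under Xu's assumptions it involves one eigenvalue per level, with the same index as in his formula. We use it to find the best coarsest space of a given symmetric V-cycle, and the best convergence factor of an exact two-level method over all prolongations and restrictions of a given size, with no compatibility or normality assumption. By a separate argument, we also find optimal Galerkin hierarchies of given dimensions for symmetric V- and W-cycles with nonexpansive smoothers. In that result the finest smoother is fixed, and the strength of each coarser smoother relative to the preceding one is bounded.
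\end{abstract}

\maketitle

\section{Introduction}

A multilevel method reduces the error on a sequence of ever smaller spaces, and its speed depends on how well the smoothers and the transfer operators fit together; see, e.g.,~\cite{Vassilevski,XZ2017}. An exact formula for the convergence factor describes this interplay without loss, and so it can be used to identify the best components.

Let $A\in\RR^{n\times n}$ be nonsingular, and consider the system $A\mathbf{u}=\mathbf{f}$. Fix dimensions $0\leq n_{0}<n_{1}<\cdots<n_{L}=n$. Starting from $A_{L}=A$, prolongations $P_{k}$ and restrictions $R_{k}^{T}$, with $P_{k},R_{k}\in\RR^{n_{k}\times n_{k-1}}$, generate the coarse matrices
\begin{displaymath}
A_{k-1}:=R_{k}^{T}A_{k}P_{k}\qquad(k=L,\ldots,1),
\end{displaymath}
which are always assumed to be nonsingular. With arbitrary smoothers $B_{k},B_{k}'\in\RR^{n_{k}\times n_{k}}$, the V-cycle reads as follows.

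\begin{algo}[V-cycle for $A_{k}\mathbf{u}=\mathbf{f}$]\label{alg:V}
If $k=0$, return $A_{0}^{-1}\mathbf{f}$. Otherwise:
\begin{enumerate}
\item Update $\mathbf{u}\gets\mathbf{u}+B_{k}(\mathbf{f}-A_{k}\mathbf{u})$.
\item Apply one V-cycle, started from zero, to $A_{k-1}\mathbf{e}=R_{k}^{T}(\mathbf{f}-A_{k}\mathbf{u})$.
\item Update $\mathbf{u}\gets\mathbf{u}+P_{k}\mathbf{e}$.
\item Update $\mathbf{u}\gets\mathbf{u}+B_{k}'(\mathbf{f}-A_{k}\mathbf{u})$.
\end{enumerate}
\end{algo}

Put $G_{k}:=I-B_{k}A_{k}$, $H_{k}:=I-B_{k}'A_{k}$, $Q_{k}:=A_{k-1}^{-1}R_{k}^{T}A_{k}$, and $\Pi_{k}:=P_{k}Q_{k}$. The iteration matrix of Algorithm~\ref{alg:V} on the finest level is $\EML:=E_{L}$, where
\begin{equation}\label{Ek}
E_{0}=0,\qquad E_{k}=H_{k}\big(I-\Pi_{k}+P_{k}E_{k-1}Q_{k}\big)G_{k}.
\end{equation}
The \textit{convergence factor} is $\|\EML\|_{N}$, where $N$ is a given symmetric positive definite (SPD) matrix. If $n_{0}=0$, then $\Pi_{1}=0$ and $E_{1}=H_{1}G_{1}$ is an arbitrary matrix, so every linear inexact coarsest solver is included. We call the cycle \textit{symmetric} if $A$ is SPD, $N=A$, $R_{k}=P_{k}$, and $B_{k}'=B_{k}^{T}$ for all $k$.

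For symmetric cycles with $L=1$, Falgout, Vassilevski, and Zikatanov~\cite{FVZ} expressed the convergence factor by a sup-inf quotient. X.~Xu~\cite{Xu} replaced the quotient by one eigenvalue of a matrix acting on the smoothing space (Theorem~\ref{thm:old} below), and he derived optimal prolongations from it. Related two-grid identities hold for semidefinite~\cite{XuSemi} and nonsymmetric positive definite~\cite{XuNon} systems. Nabben and Rooch~\cite[Theorems~3.13 and~3.16]{NR2} recently obtained such identities for nonsingular $A$ and general $N$. They require the transfer operators to be \textit{compatible}, which means that $\Pi_{1}$ is $N$-orthogonal. When both smoothing steps are present, these must also be $N$-adjoint to each other, or equal and $N$-normal. For oblique projectors, there are a description of the eigenvalues~\cite{Notay} and norm estimates~\cite{MS}.

All these identities concern two levels and an exact coarse solve. Inexact solves and V-cycles are usually treated by bounds; see~\cite{McCormick,NapovNotay,XuZhang,XuGeneral,NR2}. The identity of J.~Xu and Zikatanov~\cite{XZ2002} is exact for any number of subspaces. However, it needs nonexpansive corrections, and it is again a sup-inf expression, now over decompositions through all levels at once. The optimality results known to us are also confined to two levels. Besides the symmetric case~\cite{XZ2017,Brannick,Xu}, they cover norms built from the eigenvectors of a diagonalizable smoother~\cite{Krzysik}, and compatible pairs with adjoint or $N$-normal smoothers~\cite{NR1}.

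Our main result is an identity for Algorithm~\ref{alg:V} that needs no assumption beyond the nonsingularity of the $A_{k}$ (Theorem~\ref{thm:main}). For symmetric cycles that satisfy the assumptions of~\cite{Xu} on each level, the identity takes the form of Xu's formula, with an additional term that carries the effect of the finer levels (Theorem~\ref{thm:sym}). That term vanishes on the finest level. On the other levels it depends on the convergence factor, so the identity is implicit. We also solve three optimization problems.
\begin{itemize}
\item For a symmetric V-cycle whose other components are fixed, we find the best coarsest space of a given dimension. This includes the best two-level coarse space inside a prescribed trial space.
\item For an exact two-level method with arbitrary $A$, $N$, and linear smoothers, we find the best convergence factor over all Petrov--Galerkin pairs of a given size.
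\item For symmetric cycles of any cycle index with nonexpansive smoothers, we minimize the convergence factor over all prolongations and coarse smoothers. The dimensions and the finest smoother are fixed, and the coarse smoothers are subject to~\eqref{gain}.
\end{itemize}
The first two results are applications of the identity, whereas the third has an independent proof.

The tools behind the identity are classical. They are the inertia formula of Haynsworth~\cite{Haynsworth} and a Riccati recursion with inertia tests, of the kind used in $H^{\infty}$ estimation by Hassibi, Sayed, and Kailath~\cite{HSK}. Our contribution is their formulation for multilevel cycles and the consequences drawn from it.

Section~\ref{sec:pre} fixes the notation and recalls Xu's identity. Section~\ref{sec:main} contains the new characterization and the optimality results, and Section~\ref{sec:con} concludes the paper.

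\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}
\item[--] $\succeq$ and $\succ$ refer to the Loewner order, and $x_{+}:=\max\{x,0\}$.
\item[--] $\mathcal{R}(\cdot)$ is the range and $\mathcal{N}(\cdot)$ is the null space.
\item[--] $\lambda_{i}(\cdot)$ is the $i$th smallest eigenvalue of a matrix with real spectrum.
\item[--] $i_{-}(\cdot)$ and $i_{0}(\cdot)$ count the negative and the zero eigenvalues of a symmetric matrix.
\item[--] For $E\in\RR^{n\times n}$, the numbers $s_{1}(E)\geq\cdots\geq s_{n}(E)$ are the singular values of $N^{\frac12}EN^{-\frac12}$. Thus $\|E\|_{N}=s_{1}(E)$.
\item[--] $\nu(E,\sigma)$ is the number of indices $i$ with $s_{i}(E)>\sigma$.
\item[--] $m_{k}:=n_{k}-n_{k-1}=\rank(I-\Pi_{k})$.
\end{itemize}

\subsection{The existing convergence identity}

Let $A$ be SPD, and let $S\in\RR^{n\times n_{\rm s}}$ and $P\in\RR^{n\times n_{\rm c}}$ have full column rank, where $n_{\rm c}<n$. Write $A_{\rm s}=S^{T}AS$ and $\Pi_{A}=P(P^{T}AP)^{-1}P^{T}A$. For a matrix $M_{\rm s}$ with $M_{\rm s}+M_{\rm s}^{T}\succ A_{\rm s}$, define
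\begin{equation}\label{Msym}
\begin{aligned}
\widetilde{M}_{\rm s}&:=M_{\rm s}^{T}\big(M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}\big)^{-1}M_{\rm s},\\
\overline{M}_{\rm s}&:=M_{\rm s}\big(M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}\big)^{-1}M_{\rm s}^{T}.
\end{aligned}
\end{equation}
The symmetric two-level method with the smoother $SM_{\rm s}^{-1}S^{T}$ has the iteration matrix
\begin{equation}\label{ETL}
\ETL(P)=\big(I-SM_{\rm s}^{-T}S^{T}A\big)(I-\Pi_{A})\big(I-SM_{\rm s}^{-1}S^{T}A\big).
\end{equation}

\begin{theorem}[{\cite[Theorem~3.1]{Xu}}]\label{thm:old}
If $\rank(S\ \,P)=n$, then
\begin{equation}\label{old-id}
\|\ETL(P)\|_{A}=1-\lambda_{n_{\rm s}+n_{\rm c}-n+1}\big(\widetilde{M}_{\rm s}^{-1}S^{T}A(I-\Pi_{A})S\big).
\end{equation}
\end{theorem}

Xu deduced that $\|\ETL(P)\|_{A}$ does not increase when $\mathcal{R}(P)$ grows, and that its minimum for a given $n_{\rm c}$ is $1-\lambda_{n_{\rm c}+1}(S\widetilde{M}_{\rm s}^{-1}S^{T}A)$. Our proofs do not use these results.

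\subsection{Truncated and symmetric cycles}

For $0\leq k\leq L$, let $E^{(k)}\in\RR^{n\times n}$ be the iteration matrix of the cycle that solves exactly on level $k$. It is obtained by replacing $E_{k}$ with $0$ in~\eqref{Ek}. Thus $E^{(L)}=0$, $E^{(L-1)}$ belongs to the exact two-level method, and $E^{(0)}=\EML$.

In a symmetric cycle, $H_{k}$ is the adjoint $G_{k}^{\ast}:=A_{k}^{-1}G_{k}^{T}A_{k}$. For such a cycle we set
\begin{displaymath}
\widetilde{T}_{k}:=I-G_{k}G_{k}^{\ast},\qquad\overline{T}_{k}:=I-G_{k}^{\ast}G_{k},\qquad\delta_{k}:=1-\|E^{(k)}\|_{A}.
\end{displaymath}
We also choose $V_{k}\in\RR^{n_{k}\times m_{k}}$ whose columns form an $A_{k}^{-1}$-orthonormal basis of $\mathcal{N}(P_{k}^{T})$. Then
\begin{equation}\label{VQ}
\begin{gathered}
V_{k}V_{k}^{T}=A_{k}(I-\Pi_{k}),\qquad V_{k}^{T}A_{k}^{-1}V_{k}=I,\\
Q_{k}A_{k}^{-1}V_{k}=0,\qquad Q_{k}A_{k}^{-1}Q_{k}^{T}=A_{k-1}^{-1}.
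\end{gathered}
\end{equation}

The hypotheses of Theorem~\ref{thm:old}, imposed on every level of a symmetric cycle, are as follows. They are assumed only where stated.
\begin{itemize}
\item[(S)] For $1\leq k\leq L$, one has $B_{k}=S_{k}M_{k}^{-1}S_{k}^{T}$, where $S_{k}\in\RR^{n_{k}\times n_{{\rm s},k}}$ has full column rank, $M_{k}+M_{k}^{T}\succ S_{k}^{T}A_{k}S_{k}$, and $\rank(S_{k}\ \,P_{k})=n_{k}$.
\end{itemize}
Under (S), define $\widetilde{M}_{k}$ and $\overline{M}_{k}$ as in~\eqref{Msym}. Multiplying out gives
\begin{equation}\label{TM}
\widetilde{T}_{k}=S_{k}\widetilde{M}_{k}^{-1}S_{k}^{T}A_{k}\quad\text{and}\quad\overline{T}_{k}=S_{k}\overline{M}_{k}^{-1}S_{k}^{T}A_{k}.
\end{equation}

\section{A new characterization of $\|\EML\|_{N}$ and its applications}\label{sec:main}

\subsection{The new characterization}

We eliminate the levels one at a time, from fine to coarse, by the recursion
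\begin{equation}\label{Riccati}
\begin{aligned}
D_{k}(\sigma)&=\sigma J_{k}-F_{k}^{T}W_{k}(\sigma)F_{k},\\
W_{k-1}(\sigma)&=C_{k}^{T}\big(W_{k}(\sigma)+W_{k}(\sigma)F_{k}D_{k}(\sigma)^{-1}F_{k}^{T}W_{k}(\sigma)\big)C_{k}.
\end{aligned}
\end{equation}
Rational functions are always extended to their removable singularities. The next lemma is a version of the inertia argument in~\cite{HSK}.

\begin{lemma}\label{lem:Riccati}
Let $W_{L}$ be a constant SPD matrix. For $1\leq k\leq L$, let $F_{k}$, $C_{k}$, and $J_{k}=J_{k}^{T}=J_{k}^{-1}$ be real matrices of matching sizes. Put
\begin{displaymath}
X_{L}=W_{L}^{\frac12},\qquad X_{k-1}=X_{k}C_{k},\qquad\Omega_{k}=\sum_{j=k+1}^{L}X_{j}F_{j}J_{j}F_{j}^{T}X_{j}^{T}.
\end{displaymath}
Then~\eqref{Riccati} defines rational matrix functions, and
\begin{equation}\label{Wk}
W_{k}(\sigma)=\sigma X_{k}^{T}(\sigma I-\Omega_{k})^{-1}X_{k}.
\end{equation}
If $k\geq1$ and $\sigma>0$ is not an eigenvalue of $\Omega_{k}$, then
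\begin{equation}\label{inertia}
\begin{aligned}
i_{-}(\sigma I-\Omega_{k-1})&=i_{-}(\sigma I-\Omega_{k})+i_{-}(D_{k}(\sigma))-i_{-}(J_{k}),\\
i_{0}(\sigma I-\Omega_{k-1})&=i_{0}(D_{k}(\sigma)).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Since $\Omega_{L}=0$, \eqref{Wk} holds for $k=L$. Suppose that it holds for some $k\geq1$, and let $\sigma>0$ be such that $\Theta=\sigma I-\Omega_{k}$ is nonsingular. In the symmetric matrix
\begin{displaymath}
\begin{pmatrix}
\Theta & X_{k}F_{k}\\
F_{k}^{T}X_{k}^{T} & J_{k}
\end{pmatrix},
\end{displaymath}
the Schur complement of $J_{k}$ is $\sigma I-\Omega_{k-1}$, and that of $\Theta$ is $\sigma^{-1}D_{k}(\sigma)$. Hence $\diag(\sigma I-\Omega_{k-1},J_{k})$ and $\diag(\Theta,\sigma^{-1}D_{k}(\sigma))$ are congruent, which proves~\eqref{inertia}.

In particular, $D_{k}(\sigma)$ is nonsingular if $\sigma$ is not an eigenvalue of $\Omega_{k-1}$ either. For these $\sigma$, the Sherman--Morrison--Woodbury formula gives
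\begin{displaymath}
(\sigma I-\Omega_{k-1})^{-1}=\Theta^{-1}+\sigma\Theta^{-1}X_{k}F_{k}D_{k}(\sigma)^{-1}F_{k}^{T}X_{k}^{T}\Theta^{-1}.
\end{displaymath}
Multiply by $\sigma C_{k}^{T}X_{k}^{T}$ on the left and by $X_{k}C_{k}$ on the right. This yields~\eqref{Wk} for $k-1$ at all but finitely many $\sigma>0$, and hence as an identity of rational functions.
\end{proof}

We can now characterize the convergence factor, and in fact all singular values, of a general V-cycle.

\begin{theorem}\label{thm:main}
Consider Algorithm~{\rm\ref{alg:V}} with nonsingular $A_{0},\ldots,A_{L}$, arbitrary smoothers, and any SPD matrix $N$. Take any factorizations $I-\Pi_{k}=U_{k}V_{k}^{T}$ with $U_{k},V_{k}\in\RR^{n_{k}\times m_{k}}$, and define $D_{k}$ by~\eqref{Riccati} with
\begin{gather*}
W_{L}=\begin{pmatrix}N&0\\0&N^{-1}\end{pmatrix},\qquad
J_{k}=\begin{pmatrix}0&I_{m_{k}}\\I_{m_{k}}&0\end{pmatrix},\\
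F_{k}=\begin{pmatrix}H_{k}U_{k}&0\\0&G_{k}^{T}V_{k}\end{pmatrix},\qquad
C_{k}=\begin{pmatrix}H_{k}P_{k}&0\\0&G_{k}^{T}Q_{k}^{T}\end{pmatrix}.
\end{gather*}
\begin{enumerate}
\item[(i)] If $1\leq k\leq L$ and $\sigma>0$ differs from all $s_{i}(E^{(k)})$, then
\begin{equation}\label{step}
\nu(E^{(k-1)},\sigma)=\nu(E^{(k)},\sigma)+i_{-}(D_{k}(\sigma))-m_{k},
\end{equation}
and $\sigma$ occurs exactly $i_{0}(D_{k}(\sigma))$ times among the $s_{i}(E^{(k-1)})$. In particular, for $\sigma>\|E^{(k)}\|_{N}$,
\begin{equation}\label{sign-gen}
\sign\big(\sigma-\|E^{(k-1)}\|_{N}\big)=\sign\lambda_{m_{k}+1}(D_{k}(\sigma)).
\end{equation}
\item[(ii)] Let $\mathcal{X}$ be the finite set of all $s_{i}(E^{(k)})$ with $k\geq1$. For $\sigma>0$ outside $\mathcal{X}$,
\begin{equation}\label{count}
\nu(\EML,\sigma)=\sum_{k=1}^{L}i_{-}(D_{k}(\sigma))-(n-n_{0}).
\end{equation}
Consequently, with $\sup\emptyset=0$,
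\begin{equation}\label{new-id}
\|\EML\|_{N}=\sup\bigg\{\sigma\in(0,\infty)\setminus\mathcal{X}:\ \sum_{k=1}^{L}i_{-}(D_{k}(\sigma))>n-n_{0}\bigg\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For a square matrix $E$, write $\dil(E)=\left(\begin{smallmatrix}0&E\\E^{T}&0\end{smallmatrix}\right)$. The recursion~\eqref{Ek} is equivalent to
\begin{displaymath}
\dil(E_{k})=F_{k}J_{k}F_{k}^{T}+C_{k}\dil(E_{k-1})C_{k}^{T}.
\end{displaymath}
Expand this relation from level $L$ down to level $k$, and replace $E_{k}$ with $0$. In the notation of Lemma~\ref{lem:Riccati}, we find
\begin{displaymath}
\Omega_{k}=W_{L}^{\frac12}\dil(E^{(k)})W_{L}^{\frac12}=\dil\big(N^{\frac12}E^{(k)}N^{-\frac12}\big).
\end{displaymath}
The eigenvalues of $\Omega_{k}$ are therefore $\pm s_{i}(E^{(k)})$. For $\sigma>0$, it follows that $i_{-}(\sigma I-\Omega_{k})=\nu(E^{(k)},\sigma)$, and that $i_{0}(\sigma I-\Omega_{k})$ is the multiplicity of $\sigma$ among the $s_{i}(E^{(k)})$. Since $i_{-}(J_{k})=m_{k}$, the first two assertions of (i) follow from~\eqref{inertia}.

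Let $\sigma>\|E^{(k)}\|_{N}$. Then $i_{-}(D_{k}(\sigma))=m_{k}+\nu(E^{(k-1)},\sigma)$. This number exceeds $m_{k}$ if $\sigma<\|E^{(k-1)}\|_{N}$. Otherwise it equals $m_{k}$, and $D_{k}(\sigma)$ is singular exactly when $\sigma=\|E^{(k-1)}\|_{N}$. This proves~\eqref{sign-gen}.

Summing~\eqref{step} over $k$ gives~\eqref{count}. Finally, \eqref{new-id} holds because $\nu(\EML,\sigma)>0$ is equivalent to $\sigma<\|\EML\|_{N}$.
\end{proof}

\begin{remark}
The increment in~\eqref{step} can be negative. For example, take $L=2$, $n_{0}=0$, and $G_{k}=H_{k}=I$, and let $\Pi_{2}$ fail to be $N$-orthogonal. Then $\|E^{(1)}\|_{N}>1=\|E^{(0)}\|_{N}$.
\end{remark}

For symmetric cycles there is no such cancellation, and the dimensions need not be doubled. Starting from $Z_{L}=0$, define
\begin{equation}\label{YZ}
\begin{aligned}
Y_{k}(\mu)&=\widetilde{T}_{k}A_{k}^{-1}+G_{k}Z_{k}(\mu)G_{k}^{T},\\
Z_{k-1}(\mu)&=\mu\,Q_{k}\big(\mu I-Y_{k}(\mu)A_{k}(I-\Pi_{k})\big)^{-1}Y_{k}(\mu)Q_{k}^{T}.
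\end{aligned}
\end{equation}
The matrix $Y_{k}$ is the symmetrized smoother of level $k$ plus a term inherited from the finer levels. It does not depend on $P_{1},\ldots,P_{k}$.

\begin{lemma}\label{lem:sym}
For a symmetric cycle, $1=\delta_{L}\geq\cdots\geq\delta_{0}$, and~\eqref{YZ} defines rational matrix functions. For $1\leq k\leq L$, the function $Y_{k}$ is finite, symmetric, and nonincreasing on $(-\infty,\delta_{k})$. On this interval,
\begin{gather}
i_{-}\big(V_{k}^{T}Y_{k}(\mu)V_{k}-\mu I\big)=\nu(E^{(k-1)},1-\mu),\label{count-sym}\\
\sign\big(\lambda_{1}(V_{k}^{T}Y_{k}(\mu)V_{k})-\mu\big)=\sign(\delta_{k-1}-\mu),\label{sign-sym}
\end{gather}
where $V_{k}$ is as in~\eqref{VQ}.
\end{lemma}

\begin{proof}
By~\eqref{Ek}, \eqref{VQ}, and $A_{k}P_{k}=Q_{k}^{T}A_{k-1}$, we have
\begin{equation}\label{AE}
A_{k}E_{k}=G_{k}^{T}\big(V_{k}V_{k}^{T}+Q_{k}^{T}A_{k-1}E_{k-1}Q_{k}\big)G_{k}.
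\end{equation}
Apply Lemma~\ref{lem:Riccati} with $W_{L}=A^{-1}$, $J_{k}=I$, $F_{k}=G_{k}^{T}V_{k}$, and $C_{k}=G_{k}^{T}Q_{k}^{T}$. Then
\begin{displaymath}
\Omega_{k}=A^{\frac12}E^{(k)}A^{-\frac12}\quad\text{and}\quad0=\Omega_{L}\preceq\cdots\preceq\Omega_{0},
\end{displaymath}
which orders the $\delta_{k}$.

Put $\sigma=1-\mu$. We claim that $W_{k}(\sigma)=A_{k}^{-1}-Z_{k}(\mu)$. This is true for $k=L$. If it is true for $k$, then $G_{k}W_{k}G_{k}^{T}=A_{k}^{-1}-Y_{k}$, and~\eqref{VQ} turns~\eqref{Riccati} into
\begin{align*}
D_{k}&=V_{k}^{T}Y_{k}V_{k}-\mu I,\\
W_{k-1}&=A_{k-1}^{-1}-Q_{k}\big(Y_{k}-Y_{k}V_{k}D_{k}^{-1}V_{k}^{T}Y_{k}\big)Q_{k}^{T}.
\end{align*}
Since $I-Y_{k}V_{k}D_{k}^{-1}V_{k}^{T}=\mu(\mu I-Y_{k}V_{k}V_{k}^{T})^{-1}$ as rational functions, the claim follows for $k-1$.

The condition $\mu<\delta_{k}$ means that $\sigma$ exceeds all eigenvalues of $\Omega_{k}$. For $x\geq0$, the function $\sigma/(\sigma-x)$ is nonincreasing in $\sigma>x$. By~\eqref{Wk}, $W_{k}(1-\mu)$ is thus finite, symmetric, and nondecreasing in $\mu<\delta_{k}$. This gives the stated properties of $Y_{k}$. Finally, by~\eqref{inertia}, the matrices $D_{k}$ and $\sigma I-\Omega_{k-1}$ have the same numbers of negative and of zero eigenvalues. As $\lambda_{1}(\sigma I-\Omega_{k-1})=\delta_{k-1}-\mu$, we obtain~\eqref{count-sym} and~\eqref{sign-sym}.
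\end{proof}

Under (S), the test~\eqref{sign-sym} can be moved to the smoothing space. The rank condition provides a matrix $K_{k}\in\RR^{n_{{\rm s},k}\times n_{k}}$ with $\mathcal{R}(I-S_{k}K_{k})\subseteq\mathcal{R}(P_{k})$. For instance, one may take $K_{k}=I$ when $S_{k}=I$. Define
\begin{equation}\label{theta}
\begin{aligned}
\Delta_{k}(\mu)&:=K_{k}G_{k}Z_{k}(\mu)G_{k}^{T}K_{k}^{T},\\
\theta_{k}(\mu)&:=\lambda_{n_{{\rm s},k}+n_{k-1}-n_{k}+1}\Big(\big(\widetilde{M}_{k}^{-1}+\Delta_{k}(\mu)\big)S_{k}^{T}A_{k}(I-\Pi_{k})S_{k}\Big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sym}
Let the cycle be symmetric and satisfy {\rm(S)}. Then $\|\EML\|_{A}<1$, and the following statements hold.
\begin{enumerate}
\item[(i)] On $(0,\delta_{k})$, the function $\theta_{k}$ is well defined and nonincreasing, and $\theta_{k}(\mu)-\mu$ has the sign of $\delta_{k-1}-\mu$.
\item[(ii)] For $\mu\in(0,1)$, test the inequalities $\theta_{k}(\mu)>\mu$ in the order $k=L,\ldots,1$, and stop at the first failure. Then $\|\EML\|_{A}<1-\mu$ if and only if no test fails.
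\item[(iii)] If $\EML\neq0$, there is a least $\mu_{\star}\in(0,1)$ for which a test fails. If this failure occurs on level $k$, then $\mu_{\star}=\theta_{k}(\mu_{\star})$ and
\begin{equation}\label{new-id-sym}
\|\EML\|_{A}=1-\lambda_{n_{{\rm s},k}+n_{k-1}-n_{k}+1}\Big(\big(\widetilde{M}_{k}^{-1}+\Delta_{k}(\mu_{\star})\big)S_{k}^{T}A_{k}(I-\Pi_{k})S_{k}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Xi_{k}=V_{k}^{T}S_{k}$. From $V_{k}^{T}P_{k}=0$ we get $V_{k}^{T}=\Xi_{k}K_{k}$, so $\Xi_{k}$ has full row rank. By~\eqref{VQ} and~\eqref{TM}, we have $\|G_{k}\|_{A_{k}}\leq1$ and
\begin{displaymath}
\rho_{k}:=\|(I-\Pi_{k})G_{k}\|_{A_{k}}^{2}=\big\|V_{k}^{T}G_{k}A_{k}^{-1}G_{k}^{T}V_{k}\big\|_{2}=1-\lambda_{1}\big(\Xi_{k}\widetilde{M}_{k}^{-1}\Xi_{k}^{T}\big)<1.
\end{displaymath}
If $e=\|E_{k-1}\|_{A_{k-1}}<1$, then~\eqref{AE} gives
\begin{displaymath}
0\preceq A_{k}E_{k}\preceq G_{k}^{T}\big((1-e)V_{k}V_{k}^{T}+eA_{k}\big)G_{k}\preceq\big((1-e)\rho_{k}+e\big)A_{k}.
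\end{displaymath}
By induction, $\|\EML\|_{A}<1$, that is, $\delta_{0}>0$.

(i) We have
\begin{displaymath}
V_{k}^{T}Y_{k}V_{k}=\Xi_{k}\big(\widetilde{M}_{k}^{-1}+\Delta_{k}\big)\Xi_{k}^{T}\quad\text{and}\quad S_{k}^{T}A_{k}(I-\Pi_{k})S_{k}=\Xi_{k}^{T}\Xi_{k}.
\end{displaymath}
Hence the spectrum of the matrix in the definition of $\theta_{k}$ consists of the eigenvalues of $V_{k}^{T}Y_{k}V_{k}$ and $n_{{\rm s},k}-m_{k}=n_{{\rm s},k}+n_{k-1}-n_{k}$ additional zeros. By Lemma~\ref{lem:sym}, $\theta_{k}$ is well defined and nonincreasing. The additional zeros are smaller than $\mu$, so $\theta_{k}(\mu)-\mu$ has the sign of $\lambda_{1}(V_{k}^{T}Y_{k}V_{k})-\mu$. Now apply~\eqref{sign-sym}.

(ii) Initially $\mu<1=\delta_{L}$. If $\mu<\delta_{k}$, then by (i) the test on level $k$ is defined, and it succeeds exactly when $\mu<\delta_{k-1}$. Thus all tests succeed exactly when $\mu<\delta_{0}$.

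(iii) Here $0<\delta_{0}<1$, and (ii) shows that $\mu_{\star}=\delta_{0}$. The failure occurs on the level $k$ with $\delta_{k}>\delta_{k-1}=\delta_{0}$. By (i), $\theta_{k}(\mu_{\star})=\mu_{\star}=1-\|\EML\|_{A}$.
\end{proof}

\begin{remark}
Since $\Delta_{L}=0$, the case $L=1$ of~\eqref{new-id-sym} is~\eqref{old-id}. If $\Delta_{k}$ is dropped, the right-hand side of~\eqref{new-id-sym} becomes the two-level factor for the levels $k$ and $k-1$. Thus the matrices $\Delta_{k}$ account for the whole difference between the V-cycle factor and the largest of the two-level factors. Statement (i) also gives the enclosure
\begin{displaymath}
1-\min_{1\leq k\leq L}\theta_{k}(\mu)\leq\|\EML\|_{A}<1-\mu
\end{displaymath}
for every $\mu$ that passes all tests, because $\mu'<\theta_{k}(\mu')\leq\theta_{k}(\mu)$ for $\mu\leq\mu'<\delta_{0}$.
\end{remark}

\begin{remark}
The results for symmetric cycles also apply to compatible cycles with adjoint smoothers for nonsymmetric $A$, as considered in~\cite{NR1,NR2}. Put $N_{L}=N$ and $N_{k-1}=P_{k}^{T}N_{k}P_{k}$. Suppose that $\Pi_{k}$ is $N_{k}$-orthogonal and $H_{k}=N_{k}^{-1}G_{k}^{T}N_{k}$ for all $k$. Then $Q_{k}=N_{k-1}^{-1}P_{k}^{T}N_{k}$, so~\eqref{Ek} is the recursion of a symmetric cycle for the matrix $N$, with the same $P_{k}$ and $G_{k}$.
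\end{remark}

For $L=1$, Theorem~\ref{thm:main} is explicit. In particular, it gives a version of~\eqref{old-id} for unrelated pre- and postsmoothers. We omit the level index in this case.

\begin{corollary}\label{cor:two}
If $L=1$, then $\|\EML\|_{N}^{2}$ is the largest eigenvalue of $\Phi_{H}\Phi_{G}$, where
\begin{displaymath}
\Phi_{H}=U^{T}H^{T}NHU\quad\text{and}\quad\Phi_{G}=V^{T}GN^{-1}G^{T}V.
\end{displaymath}
In the setting of Theorem~{\rm\ref{thm:old}}, take $R=P$, $B=SM_{\rm a}^{-1}S^{T}$, and $B'=SM_{\rm b}^{-1}S^{T}$, where both $M_{\rm a}$ and $M_{\rm b}$ satisfy the condition imposed on $M_{\rm s}$. Then, with $\Sigma=S^{T}A(I-\Pi_{A})S$,
\begin{displaymath}
\|\EML\|_{A}^{2}=1-\lambda_{n_{\rm s}+n_{\rm c}-n+1}\Big(\big(\widetilde{M}_{\rm a}^{-1}+\overline{M}_{\rm b}^{-1}-\overline{M}_{\rm b}^{-1}\Sigma\widetilde{M}_{\rm a}^{-1}\big)\Sigma\Big).
\end{displaymath}
\end{corollary}

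\begin{proof}
We have $\det D_{1}(\sigma)=\det(\Phi_{H}\Phi_{G}-\sigma^{2}I)$. By Theorem~\ref{thm:main}(i), its positive zeros are the positive $s_{i}(\EML)$. This proves the first assertion.

For the second, take $V$ as in~\eqref{VQ}, $U=A^{-1}V$, and $\Xi=V^{T}S$. Then $\Xi$ has full row rank, $\Xi^{T}\Xi=\Sigma$, and
\begin{displaymath}
0\preceq\Phi_{G}=I-\Xi\widetilde{M}_{\rm a}^{-1}\Xi^{T}\prec I,\qquad0\preceq\Phi_{H}=I-\Xi\overline{M}_{\rm b}^{-1}\Xi^{T}\prec I.
\end{displaymath}
Hence the matrix
\begin{displaymath}
I-\Phi_{H}\Phi_{G}=\Xi\big(\widetilde{M}_{\rm a}^{-1}+\overline{M}_{\rm b}^{-1}-\overline{M}_{\rm b}^{-1}\Sigma\widetilde{M}_{\rm a}^{-1}\big)\Xi^{T}
\end{displaymath}
has positive eigenvalues. Moving the first factor to the end adds $n_{\rm s}+n_{\rm c}-n$ zeros to the spectrum.
\end{proof}

\subsection{The first application}

We first ask for the best coarsest space when the rest of the cycle is given. In this subsection and the next, all smoothers and all $P_{k},R_{k}$ with $k\geq2$ are fixed, and so is $n_{0}=r$, where $1\leq r<n_{1}$. Only $P_{1}$ and $R_{1}$ vary.

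Let $E^{\circ}$ be the iteration matrix of the cycle without the correction from level $0$, that is, of the cycle with $n_{0}=0$. Restoring the correction changes $E_{1}$ by $-H_{1}\Pi_{1}G_{1}$, so $\rank(\EML-E^{\circ})\leq r$. The Eckart--Young--Mirsky theorem~\cite{Horn} therefore gives
\begin{equation}\label{EY}
\|\EML\|_{N}\geq s_{r+1}(E^{\circ}).
\end{equation}
Define
\begin{displaymath}
\sigma_{\star}:=\max\big\{\|E^{(1)}\|_{N},\ s_{r+1}(E^{\circ})\big\},
\end{displaymath}
and call $\sigma$ \textit{admissible} if $\sigma\geq\sigma_{\star}$ and $\sigma>\|E^{(1)}\|_{N}$. Every $\sigma>\sigma_{\star}$ is admissible.

\begin{theorem}\label{thm:coarsest}
For a symmetric cycle,
\begin{displaymath}
\min_{P_{1}}\|\EML\|_{A}=\max\big\{\|E^{(1)}\|_{A},\ s_{r+1}(E^{\circ})\big\},
\end{displaymath}
where $P_{1}=R_{1}$ ranges over the $n_{1}\times r$ matrices of rank $r$. Moreover, let $\sigma$ be admissible, and let $\mathbf{w}_{1},\ldots,\mathbf{w}_{n_{1}}$ be $A_{1}$-orthonormal eigenvectors of $Y_{1}(1-\sigma)A_{1}$, ordered by increasing eigenvalue. Then $P_{1}=(\mathbf{w}_{1},\ldots,\mathbf{w}_{r})$ gives $\|\EML\|_{A}\leq\sigma$.
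\end{theorem}

\begin{proof}
The bound $\|\EML\|_{A}\geq\sigma_{\star}$ follows from~\eqref{EY} and $\delta_{0}\leq\delta_{1}$.

Let $\sigma$ be admissible, and put $\mu=1-\sigma<\delta_{1}$. The matrix $Y_{1}=Y_{1}(\mu)$ is the same for all choices of $n_{0}$ and $P_{1}$. Apply~\eqref{count-sym} to the cycle with $n_{0}=0$, for which we may take $V_{1}=A_{1}^{\frac12}$. It shows that $Y_{1}A_{1}$ has $\nu(E^{\circ},\sigma)\leq r$ eigenvalues below $\mu$. Hence $\lambda_{r+1}(Y_{1}A_{1})\geq\mu$.

For $P_{1}=(\mathbf{w}_{1},\ldots,\mathbf{w}_{r})$, we may take $V_{1}=A_{1}(\mathbf{w}_{r+1},\ldots,\mathbf{w}_{n_{1}})$. Then
\begin{displaymath}
V_{1}^{T}Y_{1}V_{1}=\diag\big(\lambda_{r+1}(Y_{1}A_{1}),\ldots,\lambda_{n_{1}}(Y_{1}A_{1})\big)\succeq\mu I,
\end{displaymath}
and~\eqref{count-sym} gives $\nu(\EML,\sigma)=0$. Thus the infimum equals $\sigma_{\star}$. It is attained, because $\EML$ depends continuously on $\Pi_{1}$ and the $A_{1}$-orthogonal projectors of rank $r$ form a compact set.
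\end{proof}

The next corollary joins the monotonicity and optimality theorems of~\cite{Xu} in one identity.

\begin{corollary}\label{cor:trial}
Let $A$, $S$, and $M_{\rm s}$ be as in~\eqref{ETL}, and let $\widehat{P}\in\RR^{n\times\hat{n}_{\rm c}}$ have full column rank, where $1\leq n_{\rm c}<\hat{n}_{\rm c}<n$. Over all $P\in\RR^{n\times n_{\rm c}}$ of full column rank with $\mathcal{R}(P)\subseteq\mathcal{R}(\widehat{P})$,
\begin{displaymath}
\min_{P}\|\ETL(P)\|_{A}=\max\Big\{\|\ETL(\widehat{P})\|_{A},\ 1-\lambda_{n_{\rm c}+1}\big(S\widetilde{M}_{\rm s}^{-1}S^{T}A\big)\Big\}.
\end{displaymath}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:coarsest} with $L=2$, $P_{2}=\widehat{P}$, $B_{2}=SM_{\rm s}^{-1}S^{T}$, and $B_{1}=0$. Then $\EML=\ETL(\widehat{P}P_{1})$ and $E^{(1)}=\ETL(\widehat{P})$. The matrix $E^{\circ}=G_{2}^{\ast}G_{2}$ is $A$-self-adjoint and positive semidefinite, and it has the same eigenvalues as $G_{2}G_{2}^{\ast}=I-S\widetilde{M}_{\rm s}^{-1}S^{T}A$.
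\end{proof}

\begin{remark}
The Rayleigh--Ritz approximation of the unconstrained optimal space can be far from this minimum. Let $A=S=I_{3}$, $\widehat{P}=(\mathbf{e}_{1},\mathbf{e}_{2})$, $n_{\rm c}=1$, and $0<\varepsilon<\frac12$. Take $M_{\rm s}^{-1}=I-(I-T)^{\frac12}$, so that $\widetilde{M}_{\rm s}^{-1}=T$, where
\begin{displaymath}
T=\frac12\begin{pmatrix}\varepsilon&0&0\\0&1&c\\0&c&\varepsilon\end{pmatrix}\quad\text{and}\quad c^{2}=\varepsilon(1-2\varepsilon).
\end{displaymath}
Then $\widehat{P}^{T}\widetilde{M}_{\rm s}\widehat{P}=\diag(2/\varepsilon,1/\varepsilon)$, so the lowest Ritz vector of the pencil $(A,\widetilde{M}_{\rm s})$ in $\mathcal{R}(\widehat{P})$ is $\mathbf{e}_{1}$. The number $1-\|\ETL(\mathbf{e}_{i})\|_{A}$ is the least eigenvalue of $T$ with its $i$th row and column deleted. It is at most $\varepsilon^{2}$ for $i=1$, but it equals $\varepsilon/2$ for $i=2$.
\end{remark}

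\subsection{The second application}

We now drop all symmetry assumptions. The optimization is over all $P_{1},R_{1}\in\RR^{n_{1}\times r}$ for which $R_{1}^{T}A_{1}P_{1}$ is nonsingular.

\begin{theorem}\label{thm:PG}
Under the assumptions of Theorem~{\rm\ref{thm:main}},
\begin{displaymath}
s_{r+1}(E^{\circ})\leq\inf_{P_{1},R_{1}}\|\EML\|_{N}\leq\max\big\{\|E^{(1)}\|_{N},\ s_{r+1}(E^{\circ})\big\}.
\end{displaymath}
If $s_{r+1}(E^{\circ})>\|E^{(1)}\|_{N}$, then the infimum equals $s_{r+1}(E^{\circ})$ and is attained.
\end{theorem}

\begin{proof}
In view of~\eqref{EY}, it suffices to construct a pair with $\|\EML\|_{N}\leq\sigma$ for each admissible $\sigma$. We use the matrices of Theorem~\ref{thm:main}. Since $\sigma I-\Omega_{1}\succ0$, \eqref{Wk} gives $W_{1}(\sigma)\succeq0$, and this matrix does not depend on $n_{0}$, $P_{1}$, or $R_{1}$.

For the cycle with $n_{0}=0$, take $U_{1}=V_{1}=I$, and denote the resulting matrices $J_{1}$, $F_{1}$, and $D_{1}(\sigma)$ by $J^{\circ}$, $F^{\circ}$, and $D^{\circ}$. They have order $2n_{1}$, and
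\begin{displaymath}
D^{\circ}=\sigma J^{\circ}-\Gamma\quad\text{with}\quad\Gamma=(F^{\circ})^{T}W_{1}(\sigma)F^{\circ}\succeq0.
\end{displaymath}
By~\eqref{step}, $i_{-}(D^{\circ})=n_{1}+\nu(E^{\circ},\sigma)\leq n_{1}+r$. Hence $D^{\circ}$ has $m=n_{1}-r$ orthonormal eigenvectors with nonnegative eigenvalues. Collect them in
\begin{displaymath}
\Psi=\begin{pmatrix}U\\V\end{pmatrix},\qquad U,V\in\RR^{n_{1}\times m}.
\end{displaymath}
For $\mathbf{z}\in\mathcal{R}(\Psi)$, we have
\begin{displaymath}
\sigma\,\mathbf{z}^{T}J^{\circ}\mathbf{z}=\mathbf{z}^{T}D^{\circ}\mathbf{z}+\mathbf{z}^{T}\Gamma\mathbf{z}\geq0.
\end{displaymath}
Equality forces $D^{\circ}\mathbf{z}=\Gamma\mathbf{z}=0$, hence $J^{\circ}\mathbf{z}=0$ and $\mathbf{z}=0$. Therefore $U^{T}V+V^{T}U\succ0$, and $V^{T}U$ is nonsingular.

Choose $P_{1}$ and $R_{1}$ so that the columns of $P_{1}$ and of $A_{1}^{T}R_{1}$ are bases of $\mathcal{N}(V^{T})$ and $\mathcal{N}(U^{T})$, respectively. Then $\mathcal{N}(R_{1}^{T}A_{1})=\mathcal{R}(U)$ meets $\mathcal{R}(P_{1})$ only in $0$. Thus $R_{1}^{T}A_{1}P_{1}$ is nonsingular, and
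\begin{displaymath}
I-\Pi_{1}=U_{1}V_{1}^{T}\quad\text{with}\quad U_{1}=U,\quad V_{1}=V(U^{T}V)^{-1}.
\end{displaymath}
Put $\Phi=\diag(U_{1},V_{1})$. For this pair, $F_{1}=F^{\circ}\Phi$ and $J_{1}=\Phi^{T}J^{\circ}\Phi$, so $D_{1}(\sigma)=\Phi^{T}D^{\circ}\Phi$. Since $\mathcal{R}(\Psi)\subseteq\mathcal{R}(\Phi)$, the quadratic form of $D_{1}(\sigma)$ is nonnegative on an $m$-dimensional subspace of $\RR^{2m}$. Hence $i_{-}(D_{1}(\sigma))\leq m$, and~\eqref{step} gives $\nu(\EML,\sigma)=0$.
\end{proof}

For two levels, the upper and lower bounds coincide.

\begin{corollary}\label{cor:PG}
Let $A$ be nonsingular, let $N$ be SPD, let $G,H\in\RR^{n\times n}$ be arbitrary, and let $1\leq r<n$. Over all $P,R\in\RR^{n\times r}$ with nonsingular $R^{T}AP$,
\begin{displaymath}
\inf_{P,R}\big\|H\big(I-P(R^{T}AP)^{-1}R^{T}A\big)G\big\|_{N}=s_{r+1}(HG).
\end{displaymath}
If $\rank(HG)\geq r$ and $N^{\frac12}HGN^{-\frac12}=\sum_{i}s_{i}\mathbf{x}_{i}\mathbf{y}_{i}^{T}$ is a singular value decomposition, then the infimum is attained by
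\begin{displaymath}
P=GN^{-\frac12}(\mathbf{y}_{1},\ldots,\mathbf{y}_{r}),\qquad R=A^{-T}H^{T}N^{\frac12}(\mathbf{x}_{1},\ldots,\mathbf{x}_{r}).
\end{displaymath}
\end{corollary}

\begin{proof}
For $L=1$, we have $E^{(1)}=0$ and $E^{\circ}=HG$, so Theorem~\ref{thm:PG} gives the value of the infimum. The displayed pair satisfies $R^{T}AP=\diag(s_{1},\ldots,s_{r})$. Hence
\begin{displaymath}
N^{\frac12}H\big(I-P(R^{T}AP)^{-1}R^{T}A\big)GN^{-\frac12}=\sum_{i>r}s_{i}\mathbf{x}_{i}\mathbf{y}_{i}^{T}.\qedhere
\end{displaymath}
\end{proof}

\begin{remark}
An exact two-level method with $r$ coarse unknowns can thus be made contractive in the $N$-norm if and only if $s_{r+1}(HG)<1$. Unlike the results in~\cite{Krzysik,NR1}, this requires no relation between the norm, the projector, and the smoothers. The explicit pair is an instance of Wedderburn's rank reduction~\cite{Chu}. A lower bound of the type~\eqref{EY}, and its attainment by an orthogonal projection applied after smoothing, also appear in~\cite{Trunk}. Sou and Rantzer~\cite{Sou} solved an analogue of the problems in Theorems~\ref{thm:coarsest} and~\ref{thm:PG} in which the low-rank term is free, whereas here it must come from a projector.
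\end{remark}

\subsection{Further discussions}

We finally let all levels vary at once, and we allow any cycle index $\gamma\in\{1,2,\ldots\}$. The cycle is symmetric, and Step~2 of Algorithm~\ref{alg:V} now consists of $\gamma$ successive cycles:
\begin{equation}\label{gamma}
E_{0}=0,\qquad E_{k}=G_{k}^{\ast}\big(I-\Pi_{k}+P_{k}E_{k-1}^{\gamma}Q_{k}\big)G_{k}.
\end{equation}
The choices $\gamma=1$ and $\gamma=2$ give the V-cycle and the W-cycle.

\subsubsection{On the strength of the coarse smoothers}

Some restriction on the coarse smoothers is needed. Otherwise one could take $B_{L-1}=A_{L-1}^{-1}$, and the problem would reduce to the two-level one. We prescribe numbers $\kappa_{k}\geq1$ and require
\begin{equation}\label{gain}
P_{k+1}\overline{T}_{k}A_{k}^{-1}P_{k+1}^{T}\preceq\kappa_{k}\widetilde{T}_{k+1}A_{k+1}^{-1}\qquad(k=1,\ldots,L-1).
\end{equation}
For global smoothers, that is, under (S) with all $S_{k}=I$, \eqref{TM} shows that~\eqref{gain} is equivalent to
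\begin{displaymath}
P_{k+1}^{T}\widetilde{M}_{k+1}P_{k+1}\preceq\kappa_{k}\overline{M}_{k}.
\end{displaymath}
Every such hierarchy, for example one with Gauss--Seidel smoothing, satisfies~\eqref{gain} with some finite $\kappa_{k}$.

\subsubsection{Optimal hierarchies}

Under~\eqref{gain}, the best convergence factor depends on only $L$ eigenvalues of the finest symmetrized smoother.

\begin{theorem}\label{thm:hierarchy}
Fix an SPD matrix $A$, a matrix $G_{L}$ with $\|G_{L}\|_{A}\leq1$, the dimensions $n_{k}$, the cycle index $\gamma$, and numbers $\kappa_{1},\ldots,\kappa_{L-1}\geq1$. Put $\omega_{L}=1$ and $\omega_{j}=\kappa_{j}\cdots\kappa_{L-1}$ for $j<L$. Let $\mu_{1}\leq\cdots\leq\mu_{n}$ be the eigenvalues of $\widetilde{T}_{L}$, with $A$-orthonormal eigenvectors $\mathbf{v}_{1},\ldots,\mathbf{v}_{n}$. Over all $P_{1},\ldots,P_{L}$ of full column rank and all $G_{1},\ldots,G_{L-1}$ that satisfy $\|G_{k}\|_{A_{k}}\leq1$ and~\eqref{gain}, the symmetric cycle~\eqref{gamma} has
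\begin{equation}\label{opt}
\min\|E_{L}\|_{A}=\max_{1\leq k\leq L}\ \prod_{j=k}^{L}\big(1-\omega_{j}\mu_{n_{k-1}+1}\big)_{+}^{\gamma^{L-j}}.
\end{equation}
With suitable coarse smoothers, the minimum is attained when
\begin{displaymath}
\mathcal{R}(P_{L}\cdots P_{k+1})=\Span\{\mathbf{v}_{1},\ldots,\mathbf{v}_{n_{k}}\}\qquad(0\leq k<L).
\end{displaymath}
\end{theorem}

\begin{proof}
In this proof, adjoints, orthogonality, and $\succeq$ refer to the $A$-inner product. The matrix $P_{L}\cdots P_{k+1}$ maps $\RR^{n_{k}}$, with the $A_{k}$-inner product, isometrically onto a subspace $\mathcal{V}_{k}$ of $\RR^{n}$. We regard $E_{k}$ and $G_{k}$ as operators on $\mathcal{V}_{k}$ and extend them by the identity on $\mathcal{V}_{k}^{\perp}$. Accordingly, $\widetilde{T}_{k}$ and $\overline{T}_{k}$ are extended by zero. Then $E_{0}$ is the orthogonal projector onto $\mathcal{V}_{0}^{\perp}$, and~\eqref{gamma} and~\eqref{gain} become
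\begin{equation}\label{lifted}
E_{k}=G_{k}^{\ast}E_{k-1}^{\gamma}G_{k}\quad\text{and}\quad\overline{T}_{k}\preceq\kappa_{k}\widetilde{T}_{k+1}.
\end{equation}
In particular, $E_{k}\succeq0$ for all $k$. Note also that $\mu_{i}\in[0,1]$.

(i) \textit{Lower bound.} Fix $k$, and put $t_{j}=\omega_{j}\mu_{n_{k-1}+1}$ for $k\leq j\leq L$. We may assume that all $t_{j}<1$, since otherwise the $k$th product in~\eqref{opt} vanishes. Define $e_{k}=1-t_{k}$ and $e_{j+1}=(1-t_{j+1})e_{j}^{\gamma}$, so that $e_{L}$ is that product. We claim that, for $k\leq j\leq L$, there are $b_{j}\geq0$ and a self-adjoint $\Gamma_{j}$ of rank at most $n_{k-1}$ with
\begin{equation}\label{minorant}
E_{j}\succeq e_{j}I-b_{j}\big(\overline{T}_{j}-t_{j}I\big)-\Gamma_{j}.
\end{equation}
For $j=k$, equality holds with $b_{k}=1$ and $\Gamma_{k}=G_{k}^{\ast}(I-E_{k-1}^{\gamma})G_{k}$. The rank condition is met because $I-E_{k-1}^{\gamma}$ vanishes on $\mathcal{V}_{k-1}^{\perp}$.

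Suppose that~\eqref{minorant} holds for some $j<L$, and let $c=\gamma e_{j}^{\gamma-1}$. By convexity, $x^{\gamma}\geq e_{j}^{\gamma}+c(x-e_{j})$ for $x\geq0$. We apply this to the eigenvalues of $E_{j}$, and then use~\eqref{minorant}, \eqref{lifted}, and $t_{j}=\kappa_{j}t_{j+1}$. With $b=c\,b_{j}\kappa_{j}\geq0$, we obtain
\begin{equation}\label{power}
E_{j}^{\gamma}\succeq e_{j}^{\gamma}I+c(E_{j}-e_{j}I)\succeq e_{j}^{\gamma}I-b\big(\widetilde{T}_{j+1}-t_{j+1}I\big)-c\,\Gamma_{j}.
\end{equation}
Omitting the index $j+1$ from $G$, $\widetilde{T}$, $\overline{T}$, and $t$, we have
\begin{align*}
G^{\ast}G&=(1-t)I-(\overline{T}-tI),\\
G^{\ast}(\widetilde{T}-tI)G&=(I-\overline{T})(\overline{T}-tI)\\
&=(1-t)(\overline{T}-tI)-(\overline{T}-tI)^{2}\preceq(1-t)(\overline{T}-tI).
\end{align*}
Multiply~\eqref{power} by $G^{\ast}$ on the left and by $G$ on the right. These relations then give~\eqref{minorant} for $j+1$, with $b_{j+1}=e_{j}^{\gamma}+b(1-t)$ and $\Gamma_{j+1}=c\,G^{\ast}\Gamma_{j}G$. This proves the claim.

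The operators $\overline{T}_{L}$ and $\widetilde{T}_{L}$ have the same eigenvalues, and $t_{L}=\mu_{n_{k-1}+1}$. So the quadratic form of $\overline{T}_{L}-t_{L}I$ is nonpositive on a subspace of dimension $n_{k-1}+1$. That subspace contains a vector $\mathbf{v}$ with $\|\mathbf{v}\|_{A}=1$ and $\Gamma_{L}\mathbf{v}=0$. By~\eqref{minorant},
\begin{displaymath}
\|E_{L}\|_{A}\geq\mathbf{v}^{T}AE_{L}\mathbf{v}\geq e_{L}.
\end{displaymath}

(ii) \textit{Attainment.} Take $\mathcal{V}_{j}=\Span\{\mathbf{v}_{1},\ldots,\mathbf{v}_{n_{j}}\}$, and for $1\leq j<L$ define
\begin{displaymath}
G_{j}\mathbf{v}_{i}=(1-\omega_{j}\mu_{i})_{+}^{\frac12}\,\mathbf{v}_{i}\qquad(i\leq n_{j}).
\end{displaymath}
These operators are self-adjoint and nonexpansive, so $\overline{T}_{j}=\widetilde{T}_{j}$ for $j<L$. For $1\leq j\leq L$ and $i\leq n_{j}$, we have $\widetilde{T}_{j}\mathbf{v}_{i}=\min\{1,\omega_{j}\mu_{i}\}\mathbf{v}_{i}$. The constraint in~\eqref{lifted} holds, because $\min\{1,\kappa x\}\leq\kappa\min\{1,x\}$ for $\kappa\geq1$ and $x\geq0$.

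The operator $E_{L}$ has the same eigenvalues as $G_{L}G_{L}^{\ast}E_{L-1}^{\gamma}=(I-\widetilde{T}_{L})E_{L-1}^{\gamma}$, which is diagonal in the basis $\{\mathbf{v}_{i}\}$. Its $i$th diagonal entry is $0$ for $i\leq n_{0}$, and it is
\begin{displaymath}
\prod_{j=k}^{L}(1-\omega_{j}\mu_{i})_{+}^{\gamma^{L-j}}\qquad\text{for }n_{k-1}<i\leq n_{k}.
\end{displaymath}
In each range, the largest value occurs at $i=n_{k-1}+1$. This proves~\eqref{opt}.
\end{proof}

For $L=1$, the right-hand side of~\eqref{opt} is $1-\mu_{n_{0}+1}$, the two-level optimum of~\cite{XZ2017,Brannick,Xu}.

\subsubsection{A criterion for uniform convergence}

Theorem~\ref{thm:hierarchy} also decides whether the constraints leave room for a level-independent convergence factor.

\begin{corollary}
In the setting of Theorem~{\rm\ref{thm:hierarchy}}, let
\begin{displaymath}
a=\min_{1\leq k\leq L}\ \mu_{n_{k-1}+1}\sum_{j=k}^{L}\gamma^{L-j}\omega_{j}.
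\end{displaymath}
Then the minimum in~\eqref{opt} lies between $1-a$ and $\exp(-a)$. Hence a family of such problems admits uniformly convergent cycles under the given constraints if and only if $a$ is bounded away from zero.
\end{corollary}

\begin{proof}
For $x_{j}\geq0$ and positive integers $p_{j}$, one has
\begin{displaymath}
1-\sum_{j}p_{j}x_{j}\leq\prod_{j}(1-x_{j})_{+}^{p_{j}}\leq\exp\Big(-\sum_{j}p_{j}x_{j}\Big).
\end{displaymath}
Apply this to each product in~\eqref{opt}.
\end{proof}

For example, let $n_{k}=\tau^{k}$ with an integer $\tau\geq2$, let $\mu_{i}=(i/n)^{p}$ with $p>0$, and let all $\kappa_{k}=\kappa$. Then $\tau^{-p(L-k+1)}\leq\mu_{n_{k-1}+1}\leq\tau^{-p(L-k)}$, and the sum in the definition of $a$ is $\sum_{l=0}^{L-k}(\gamma\kappa)^{l}$. The optimal factor is therefore bounded away from $1$ as $L\to\infty$ if and only if $\gamma\kappa\geq\tau^{p}$. The two-level optimum does not detect this threshold, since it is at most $1-\tau^{-p}$ for every $L$.

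\section{Conclusions}\label{sec:con}

We have extended the two-level identity of~\cite{Xu} to V-cycles with nonsingular Petrov--Galerkin matrices, arbitrary linear smoothers and coarsest solvers, and any inner-product norm. For symmetric cycles under (S), the identity keeps its form and its eigenvalue index. The new formulas are implicit and generally involve dense matrices, so they are tools for analysis rather than cheap estimators. They give the optimal coarsest space of a symmetric V-cycle and the optimal factor of an exact Petrov--Galerkin two-level method. A separate argument gives optimal hierarchies for symmetric cycles with nonexpansive smoothers under~\eqref{gain}. For nonsymmetric cycles, we have not determined the infimum in Theorem~\ref{thm:PG} when $\|E^{(1)}\|_{N}>s_{r+1}(E^{\circ})$.

\end{document}
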